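# Optimality, Duality and Complexity for Differences of Quasiconvex Functions under Inequality and Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study programs on the unit ball of $\mathbb R^d$ whose objective, inequality constraints and equality constraints are differences of two continuous quasiconvex functions. A global optimality criterion and a Mond–Weir type dual with zero gap hold without a constraint qualification. The main results concern Lipschitz components, with the dimension and the number of constraints fixed. If $k$ of the differences have a nonconvex component, then $O(\varepsilon^{-(d+\min\{k,d\})/2})$ quasiconvex subproblems reproduce the program with accuracy $\varepsilon$, and this exponent is sharp. Finding an $\varepsilon$-feasible, globally $\varepsilon$-optimal point takes $\Theta(\varepsilon^{-(d+1)/2})$ calls in the worst case to an oracle for values and sublevel set normals of the components. If the constraints satisfy an error bound and a random linear term is added to the objective, then $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ calls suffice on average in every fixed dimension. This is optimal up to the logarithm.

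**Keywords:** differences of quasiconvex functions; DC programming; optimality conditions; Mond–Weir type duality; oracle complexity; smoothed analysis

## 1. Introduction

DC programming treats nonconvex problems whose data are differences of convex functions [1]. Its basic operation is convexification: each subtracted function is replaced by an affine one. This leads to optimality conditions and dual problems even for nonconvex constraints [2–4]. Xu and Li [4] used it to obtain Wolfe and Mond–Weir type duals in the presence of DC equality constraints. They closed by asking how optimality conditions and dualities can be obtained when the components are only quasiconvex.

This question is our first motivation. Quasiconvex conjugation and surrogate duality are classical [5–7], and multiplier rules for quasiconvex constraints are still being developed [8]. Differences of quasiconvex functions, however, fall outside the DC calculus. Adding an affine function can destroy quasiconvexity, and the class contains every Lipschitz function of one variable.

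Our second motivation is quantitative. A dual obtained by convexification is an infimum over infinitely many subproblems, so its usefulness depends on how many are needed for accuracy $\varepsilon$. For DC data in $\mathbb R^d$, polyhedral approximation [9,10] gives $O(\varepsilon^{-d/2})$. General Lipschitz optimization needs order $\varepsilon^{-d}$ evaluations [11], and about $\varepsilon^{-d/2}$ even to certify a nondegenerate quadratic minimum [12]. We ask how much of the advantage of convexity survives in quasiconvex components.

In this paper, we treat both questions on the unit ball of $\mathbb R^d$. We first obtain optimality conditions and an exact Mond–Weir type dual. We then prove three main results for Lipschitz components.

1. If $k$ of the differences have a nonconvex component, the worst-case number of subproblems has the exact order $\varepsilon^{-(d+\min\{k,d\})/2}$ (Theorem 4). Each such difference raises the DC exponent by $1/2$, until the Lipschitz exponent is reached.
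2. With an oracle for values and sublevel set normals, the worst-case number of calls has the exact order $\varepsilon^{-(d+1)/2}$, for any fixed number of constraints (Theorem 5).
3. Under an error bound and a random linear perturbation of the objective, $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ calls suffice on average, and order $\varepsilon^{-1/2}$ is necessary (Theorem 6). The exponent no longer depends on the dimension.

The constants do depend on the dimension, and we count subproblems or oracle calls, not arithmetic operations.

Compared with [2,4], the components need not be convex. Our qualitative results adapt ideas from [3,5–7], while the three results above are, to our knowledge, new. The third is a smoothed analysis in the sense of [13]. Unlike the usual analysis of the cluster problem in branch and bound [14], it assumes no growth condition at a solution. The main tool is a covering by cells on which several quasiconvex functions are simultaneously almost constant. It builds on Macbeath regions [15] and on the method, used for polytope approximation in [16], of playing the volume of a region against that of its polar.

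Section 2 fixes the notation. Section 3 contains the optimality conditions, Section 4 the dualities, and Section 5 the oracle bounds.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^d$, and $a_+=\max\{a,0\}$. The distance function, support function and volume of a set $S$ are $\operatorname{dist}_S$, $\sigma_S$ and $\operatorname{vol}S$. The normal cone of a convex set $D$ at $y$ is $N(D,y)$.

For a convex function $F:\mathbb R^d\to\mathbb R$ and $\eta>0$, let
$$\partial_\eta F(x)=\{\xi: F(z)\ge F(x)+\langle\xi,z-x\rangle-\eta\ \text{ for all }z\}.$$
By [17] (Section 23),
$$\sigma_{\partial_\eta F(x)}(w)=\inf_{s>0}\frac{F(x+sw)-F(x)+\eta}{s}.\tag{1}$$
Taking convex combinations with $u\in\partial F(x)$ gives
$$\partial_{M\eta}F(x)-u\subseteq M(\partial_\eta F(x)-u)\qquad(M\ge1).\tag{2}$$

We use three facts about a compact convex set $\Xi$ with nonempty interior and centroid $\xi$; see [18,19].

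* **(G1)** $\Xi-\Xi\subseteq(d+1)(\Xi-\xi)$.
* **(G2)** The product of $\operatorname{vol}\Xi$ and the volume of the polar $(\Xi-\Xi)^\circ$ lies between two positive constants depending only on $d$. This follows from (G1) and John's theorem.
* **(G3)** A half-space with $\xi$ on its boundary contains at most the fraction $1-1/e$ of the volume of $\Xi$.

A function is *quasiconvex* if its sublevel sets are convex.

**Definition 1** ([5])**.** The Greenberg–Pierskalla subdifferential of $q$ at $y$ is
$$\partial^*q(y)=\{u:\ \langle u,x-y\rangle\ge0\Rightarrow q(x)\ge q(y)\}.$$

If $q$ is continuous and quasiconvex, this cone contains a unit vector, because $y$ lies outside the open convex set $\{q<q(y)\}$.

Let $I=\{1,\dots,m\}$ and $I_0=\{m+1,\dots,n\}$. The *components* $f_i,g_i:\mathbb R^d\to\mathbb R$, $0\le i\le n$, are continuous and quasiconvex throughout. With $h_i=f_i-g_i$, we consider
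$$\text{(DQ)}\qquad\inf\ h_0(x)\quad\text{s.t.}\quad h_i(x)\le0\ (i\in I),\quad h_i(x)=0\ (i\in I_0),\quad x\in B.$$

As in [4], we split each equation into two inequalities. Put $(f_{-i},g_{-i})=(g_i,f_i)$ and $h_{-i}=-h_i$ for $i\in I_0$. Let $J=I\cup I_0\cup(-I_0)$ and $J_0=J\cup\{0\}$. The feasible set
$$\Omega=\{x\in B:h_j(x)\le0,\ j\in J\}$$
is assumed nonempty. The following hypotheses are used only where stated.

* **(L)** Every component is $1$-Lipschitz.
* **(EB)** There is $\tau\ge0$ with $\operatorname{dist}_\Omega(x)\le\tau\max\{0,h_j(x):j\in J\}$ for all $x\in B$.

For $\alpha\in B$, let $(\mathrm{DQ}_\alpha)$ be the problem with objective $h_0-\langle\alpha,\cdot\rangle$. Its optimal value is $v(\alpha)$, and $v=v(0)$. Means over $\alpha$ refer to the uniform distribution on $B$.

**Definition 2.** An *$\varepsilon$-solution* of $(\mathrm{DQ}_\alpha)$ is a point $x\in B$ with $h_j(x)\le\varepsilon$ for all $j\in J$ and $h_0(x)-\langle\alpha,x\rangle\le v(\alpha)+\varepsilon$.

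We always take $0<\varepsilon\le1/2$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $n$. In examples, a convex $1$-Lipschitz function given on $B$ is extended to $\mathbb R^d$ with the same two properties.

## 3. Optimality Conditions for (DQ)

We begin with a multiplier rule. The components themselves need not have directional derivatives.

**Theorem 1.** *Assume (L), and let every $h_j$ be directionally differentiable at $\bar x\in\Omega$. Then there are nonempty compact convex sets $X_j,Y_j$ with*
$$h_j'(\bar x;\cdot)=\sigma_{X_j}-\sigma_{Y_j}\qquad(j\in J_0).\tag{3}$$
*Suppose also that (EB) holds and $\bar x$ is a local solution. For any sets satisfying (3) and any $\beta_j\in Y_j$, there are $\lambda_j\ge0$, indexed by $J(\bar x)=\{j\in J:h_j(\bar x)=0\}$, such that*
$$0\in X_0-\beta_0+\sum_{j\in J(\bar x)}\lambda_j(X_j-\beta_j)+N(B,\bar x).\tag{4}$$

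**Proof.** For a component $q$, the upper Dini derivative
$$p(w)=\limsup_{s\downarrow0}\frac{q(\bar x+sw)-q(\bar x)}s$$
is $1$-Lipschitz, positively homogeneous and quasiconvex. Since $h_j'(\bar x;\cdot)$ exists, it is the difference of the upper Dini derivatives of $f_j$ and $g_j$. It therefore suffices to write $p$ as a difference of sublinear functions. We follow an idea of Crouzeix [20].

The function $p_+$ is the gauge of $\{p\le1\}$, so it is sublinear. Suppose that the convex cone $K=\{p<0\}$ is nonempty. For $w,z\in K$, quasiconvexity applied to $w/|p(w)|$ and $z/|p(z)|$ gives $p(w+z)\le p(w)+p(z)$. Hence
$$\tilde p(w)=\inf_{z\in K}\{p(z)+|w-z|\}$$
is sublinear, majorizes $p$, and equals $p$ on $K$. Thus $p=p_++\tilde p-\tilde p_+$, which proves (3).

Since $h_0$ is $2$-Lipschitz, (EB) makes $\bar x$ a local minimizer on $B$ of $h_0+2\tau\max\{0,h_j:j\in J\}$. Consequently, the sublinear function
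$$\sigma_{X_0-\beta_0}+2\tau\max\{0,\sigma_{X_j-\beta_j}:j\in J(\bar x)\}$$
is nonnegative on $B-\bar x$. The convex sum and maximum rules give (4). $\square$

**Remark 1.** For convex components one may take $X_j=\partial f_j(\bar x)$ and $Y_j=\partial g_j(\bar x)$. At interior points of $B$, (4) is then condition (10) of [4]. See [3] for such rules in quasidifferentiable programming.

Global optimality rests on the following theorem of the alternative.

**Lemma 1.** *Let $D$ be nonempty, compact and convex, and let $\phi_j$, $j\in J_0$, be continuous and quasiconvex on $\mathbb R^d$. The system $\phi_j\le0$, $j\in J_0$, has no solution in $D$ if and only if there are $y\in D$ and $\emptyset\ne\Lambda\subseteq J_0$ with*
$$\phi_j(y)>0\ \ (j\in\Lambda),\qquad 0\in\sum_{j\in\Lambda}\partial^*\phi_j(y)+N(D,y).\tag{5}$$

**Proof.** Suppose (5) holds with $u_j\in\partial^*\phi_j(y)$. For $x\in D$ we have $\sum_{j\in\Lambda}\langle u_j,x-y\rangle\ge0$. So $\phi_j(x)\ge\phi_j(y)>0$ for some $j$.

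Conversely, suppose $\mu=\min_D\max_j\phi_j>0$. Let $Y$ be the set of minimizers and $U_j=\{\phi_j<\mu\}$. If some $U_j$ is empty, take any $y\in Y$, $\Lambda=\{j\}$ and $u_j=0$.

Otherwise, let $y$ minimize $\max_j\operatorname{dist}_{U_j}$ over $Y$, with value $s$. Put $W_j=U_j$ if $s=0$, and
$$W_j=\operatorname{int}\{\phi_j\le\mu\}\cap\{\operatorname{dist}_{U_j}<s\}\quad\text{if }s>0.$$
These sets are open and convex, and they have no common point in $D$. Each $W_j$ contains $U_j$ and the open segments from $y$ to points of $U_j$, so $y\in\operatorname{cl}W_j$.

Separate $\prod_jW_j$ from $\{(x,\dots,x):x\in D\}$. We obtain vectors $u_j$, not all zero, with $-\sum_ju_j\in N(D,y)$ and $\langle u_j,\cdot-y\rangle\le0$ on $W_j$. If $u_j\neq0$, this inequality is strict on $U_j$. Then $\phi_j(y)=\mu$ and $u_j\in\partial^*\phi_j(y)$. Take $\Lambda=\{j:u_j\ne0\}$. $\square$

Let $\mathcal P$ be the set of families $\Pi=(\Pi_j)_{j\in J_0}$ of closed half-spaces for which $D_\Pi=B\cap\bigcap_j\Pi_j$ is nonempty. Put
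$$\phi_j^\Pi=f_j-\min_{B\cap\Pi_j}g_j.$$

**Theorem 2.** *A point $\bar x\in\Omega$ is a global solution of (DQ) if and only if, for every $\Pi\in\mathcal P$ and $r<h_0(\bar x)$, system (5) is solvable for the set $D_\Pi$ and the functions $\phi_0^\Pi-r$ and $\phi_j^\Pi$, $j\in J$.*

**Proof.** On $D_\Pi$ we have $h_j\le\phi_j^\Pi$. Given $z\in B$, choose unit vectors $\beta_j\in\partial^*g_j(z)$ and put $\Pi_j=\{x:\langle\beta_j,x-z\rangle\ge0\}$. Then $z\in D_\Pi$ and $h_j(z)=\phi_j^\Pi(z)$ for all $j$. Therefore
$$v=\min_{\Pi\in\mathcal P}\ \inf\{\phi_0^\Pi(x):x\in D_\Pi,\ \phi_j^\Pi(x)\le0\ (j\in J)\}.\tag{6}$$
The assertion follows from Lemma 1. $\square$

## 4. Mond–Weir Type Dualities for (DQ)

A *subproblem* $Q$ consists of a nonempty compact convex set $D\subseteq B$ and continuous quasiconvex functions $\phi_j$, $j\in J_0$. Its value is
$$v(Q)=\inf\{\phi_0(x):x\in D,\ \phi_j(x)\le0\ (j\in J)\}.$$
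Following the pattern of Mond and Weir [21], we associate with it the dual
$$(\mathrm{MWD}_Q)\qquad\sup\ r\quad\text{s.t.}\quad
\begin{cases}y\in D,\quad\emptyset\ne\Lambda\subseteq J_0,\\
0\in\sum_{j\in\Lambda}\partial^*\phi_j(y)+N(D,y),\\
\phi_j(y)>0\ \ (j\in\Lambda\cap J),\qquad\phi_0(y)>r\ \text{ if }0\in\Lambda.\end{cases}$$
The multipliers are absorbed in the cones $\partial^*\phi_j(y)$. Let $Q_\Pi$ denote the inner problem in (6).

**Theorem 3.** *Every subproblem satisfies $v(\mathrm{MWD}_Q)=v(Q)$. Hence, with no constraint qualification,*
$$v=\min_{\Pi\in\mathcal P}v(\mathrm{MWD}_{Q_\Pi}).$$

**Proof.** The value $v(Q)$ is attained or equals $+\infty$. By Lemma 1, a number $r$ is therefore dual feasible exactly when $r<v(Q)$. Now use (6). $\square$

**Example 1.** The classical Lagrange and Wolfe duals of a subproblem lack this property. Minimize $x^3+x$ subject to $-x\le0$ on $[-1,1]$. The value is $0$. The Lagrangian $L(x,\lambda)=x^3+x-\lambda x$ satisfies
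$$\tfrac13L(-1,\lambda)+\tfrac23L(\tfrac12,\lambda)=-\tfrac14,$$
so the Lagrange dual has a gap. The Wolfe feasible point $(y,\lambda)=(-\frac12,\frac74)$ has value $\frac14$, so weak duality fails for the Wolfe dual.

We next replace $\mathcal P$ by a finite family.

**Definition 3.** An *$\varepsilon$-convexification* of (DQ) is a finite family $\mathcal Q$ of subproblems whose sets $D$ cover $\Omega$, and each of which satisfies
$$h_j-\varepsilon\le\phi_j\le h_j\quad\text{on }D\qquad(j\in J_0).$$
A member is *competitive for $\alpha$* if it has a feasible point $x$ with $\phi_0(x)-\langle\alpha,x\rangle\le v(\alpha)+\varepsilon$.

The number $\min_{Q\in\mathcal Q}v(\mathrm{MWD}_Q)$ is a lower bound for $v$, and a minimizer of the best member is an $\varepsilon$-solution. By compactness, this bound tends to $v$ as $\varepsilon\to0$. Under (L) and (EB), the gap is at most $(1+2\tau)\varepsilon$. The competitive members form the cluster that a bounding test at level $v(\alpha)+\varepsilon$ cannot discard.

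To construct small convexifications, we need some geometry. Let $K=-K$ be convex. Call a convex function $F$ *$\eta$-flat on $x+K$* if
$$F(x+w)-F(x)-\langle u,w\rangle\le\eta\qquad(w\in K,\ u\in\partial F(x)).$$
These remainders are nonnegative. So if a sum of convex functions is $\eta$-flat, each summand is too.

**Lemma 2.** *If $F$ is $\eta$-flat on $x+K$, $y\in x+\frac12K$ and $M\ge1$, then*
$$\partial_{M\eta}F(y)\subseteq\partial_{3M\eta}F(x),\qquad\partial_{M\eta}F(x)\subseteq\partial_{3M\eta}F(y).$$

**Proof.** Translating and subtracting an affine function, we may assume $x=0$, $F(0)=0\le F$, and $F\le\eta$ on $K$.

If $\xi\in\partial_{M\eta}F(y)$, testing at $2y$ gives $\langle\xi,y\rangle\le(M+1)\eta$. Hence $F(z)\ge\langle\xi,z\rangle-(2M+1)\eta$ for all $z$.

If $\xi\in\partial_{M\eta}F(0)$, testing at $-y$ gives $-\langle\xi,y\rangle\le F(-y)+M\eta$. Since $F(\pm y)\le\eta/2$, we get $F(z)\ge F(y)+\langle\xi,z-y\rangle-(2M+1)\eta$ for all $z$. $\square$

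Let $0<\eta\le1$, and let $G$ be the sum of $\operatorname{dist}_B$ and a convex $L$-Lipschitz function. Define
$$\Xi_x=\partial_\eta G(x),\qquad\|w\|_x=\eta^{-1}\sigma_{\Xi_x-\Xi_x}(w),\qquad K_x=\{w:\|w\|_x\le1\}.$$

**Lemma 3.** *The following hold, with constants depending only on $d$ and $L$.*

*(i) For $x\in B$, $\|\cdot\|_x$ is a norm, $G$ is $\eta$-flat on $x+K_x$, and*
$$c\eta^d\le\operatorname{vol}K_x\cdot\operatorname{vol}\Xi_x\le C\eta^d.\tag{7}$$
*Moreover,*
$$\tfrac13\|\cdot\|_x\le\|\cdot\|_y\le3\|\cdot\|_x\qquad(y\in x+\tfrac12K_x).\tag{8}$$

*(ii) Every $A\subseteq B$ is covered by finitely many cells $E_a=x_a+\frac12K_{x_a}$, with $x_a\in A$, such that no point of $\mathbb R^d$ lies in more than $C$ cells and*
$$\sum_a\frac1{\operatorname{vol}E_a}\le C\eta^{-d}.\tag{9}$$

**Proof.** *Step 1: proof of (i).* For $x\in B$ we have $\frac\eta2B\subseteq\partial_\eta\operatorname{dist}_B(x)$. So $\Xi_x$ contains a ball of radius $\eta/2$, and it lies in $(L+1)B$. Thus $\|\cdot\|_x$ is a norm, and (G2) gives (7).

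Let $u\in\partial G(x)$ and $R(w)=G(x+w)-G(x)-\langle u,w\rangle$. If $\|w\|_x<1$, then $\sigma_{\Xi_x}(w)-\langle u,w\rangle<\eta$. By (1), $R(sw)+\eta<s\eta$ for some $s>0$. Hence $s>1$ and $R(w)\le R(sw)/s<\eta$. Flatness follows by continuity. Lemma 2 and (2) give (8).

*Step 2: overlap of the cells.* Choose successively points $x_b\in A\setminus\bigcup_{a<b}E_a$ for as long as possible. Fix $y\in\mathbb R^d$. By (8), the centers of the cells containing $y$ are within $3/2$ of $y$ and more than $1/6$ apart in the norm $\|\cdot\|_y$. There are at most $19^d$ of them.

*Step 3: overlap of the dual sets.* Write $\Xi_a=\Xi_{x_a}$, let $\xi_a$ be its centroid, and put
$$\theta=\frac1{2(d+1)},\qquad\Xi_a'=\xi_a+\theta(\Xi_a-\Xi_a).$$
Fix $\xi$, and consider the indices $a$ with $\xi\in\Xi_a'$. For each of them, (G1) gives $\xi+\theta(\Xi_a-\Xi_a)\subseteq\Xi_a$. So $\tilde G=G-\langle\xi,\cdot\rangle$ satisfies
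$$\tilde G(x_a+w)\ge\tilde G(x_a)+\theta\eta\|w\|_{x_a}-\eta\qquad(w\in\mathbb R^d).$$
The convex set $Z=\{\tilde G\le\inf\tilde G+\eta\}$ does not depend on $a$, and this inequality yields
$$x_a\in Z\subseteq x_a+(2/\theta)K_{x_a}.$$
For two such indices $a<b$, it follows that
$$x_b-x_a\notin\tfrac12K_{x_a}\supseteq(\theta/8)(Z-Z).$$
Volume packing in the affine hull of $Z$, for the norm with unit ball $Z-Z$, bounds the number of these indices by $(1+16/\theta)^d$.

All the sets $\Xi_a'$ lie in $(L+1)B$, so $\sum_a\operatorname{vol}\Xi_a\le C$. Each term is at least $\operatorname{vol}(\frac\eta2B)$, so the selection stops. Now (7) gives (9). $\square$

**Corollary 1.** *If $H$ is convex and $1$-Lipschitz and $0<\eta\le1$, then*
$$\int_{2B}(\operatorname{vol}\partial_\eta H(y))^2\,dy\le C\eta^d,$$
*where $C$ depends only on $d$.*

**Proof.** Apply Lemma 3 to $G=\operatorname{dist}_B+H$ and $A=B$. A translate of $\partial_\eta H(y)$ lies in $\Xi_y$. For $y\in E_a$, Lemma 2, (2) and (7) give $\operatorname{vol}\Xi_y\le C\eta^d/\operatorname{vol}E_a$. By (9), the integral over $B$ is at most $C\eta^d$. To pass to $2B$, apply this to $H(2\,\cdot)/2$ and $\eta/2$. $\square$

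We now introduce quasiconvex functions. Let $q_1,\dots,q_p$ be $1$-Lipschitz and quasiconvex. Let $F$ be convex and $L$-Lipschitz, let $H$ be convex and $1$-Lipschitz, and let $A\subseteq B$. For a *label* $t\in(\eta\mathbb Z)^p$, put
$$A_t=\{x\in A:t_i<q_i(x)\le t_i+\eta\ \text{ for all }i\},$$
$$G_t=\operatorname{dist}_B+F+H+\sum_{i=1}^p\left(\operatorname{dist}_{\{q_i\le t_i\}}+\operatorname{dist}_{\{q_i\le t_i+\eta\}}\right),\tag{10}$$
where distances to empty sets are omitted. Let $T$ be the number of nonempty sets $A_t$. Apply Lemma 3 to each such pair $(G_t,A_t)$, and let $\mathcal E$ be the collection of all the resulting labelled cells.

**Proposition 1.** *The following hold, with constants depending only on $d$, $p$ and $L$.*

*(i) If $x\in A_t$ and $K_x$ is defined by $G_t$, then $x+K_x\subseteq2B$ and*
$$t_i-\eta\le q_i\le t_i+2\eta\quad\text{on }x+K_x.$$

*(ii) The number of cells in $\mathcal E$ is at most $C\sqrt{T\eta^{-d}}$.*

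*(iii) For each $M\ge1$ there are compact sets $\Gamma_E$, $E\in\mathcal E$, with*
$$\partial_{M\eta}H(y)\subseteq\Gamma_E\ \ (y\in E),\qquad\sum_{E}\operatorname{vol}\Gamma_E\le CM^d\sqrt T.$$

**Proof.** (i) The summands $\operatorname{dist}_B$ and $\operatorname{dist}_{\{q_i\le t_i+\eta\}}$ vanish at $x$ and have the subgradient $0$ there. By flatness, they are at most $\eta$ on $x+K_x$. This gives the inclusion and the upper bound.

The lower bound is clear if $S=\{q_i\le t_i\}$ is empty. Otherwise $x\notin S$, so $u=\nabla\operatorname{dist}_S(x)$ is a unit vector. The function $\ell=\operatorname{dist}_S(x)+\langle u,\cdot-x\rangle$ is nonpositive on $S$, and by flatness $\ell\ge-\eta$ on $x+K_x$. For $y\in x+K_x$ and $s>\eta$, we therefore have $y+su\notin S$. Thus $q_i(y)>t_i-s$.

(ii) By (i), the cells containing a given point have at most $4^p$ different labels. So $\mathcal E$ has bounded overlap, and
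$$\sum_E\operatorname{vol}E\le C,\qquad\sum_E\frac1{\operatorname{vol}E}\le CT\eta^{-d}.\tag{11}$$
Apply the Cauchy–Schwarz inequality.

(iii) Let $x_E$ be the center of $E$, and put $\Gamma_E=\partial_{3M\eta}H(x_E)$. For $y\in E$, Lemma 2 gives
$$\partial_{M\eta}H(y)\subseteq\Gamma_E\subseteq\partial_{9M\eta}H(y).$$
By (2), bounded overlap and Corollary 1,
$$\sum_E(\operatorname{vol}\Gamma_E)^2\operatorname{vol}E\le CM^{2d}\int_{2B}(\operatorname{vol}\partial_\eta H(y))^2\,dy\le CM^{2d}\eta^d.$$
Combine this with the second inequality of (11) by Cauchy–Schwarz. $\square$

From now on, $H$ is the convex $1$-Lipschitz function
$$H(x)=\max_{\alpha\in B}\{\langle\alpha,x\rangle+v(\alpha)\}.$$

**Lemma 4.** *Under (L) and (EB), if $\delta>0$ and $x$ is a $\delta$-solution of $(\mathrm{DQ}_\alpha)$, then $\alpha\in\partial_{(1+3\tau)\delta}H(x)$.*

**Proof.** We have $H\le h_0$ on $\Omega$ and $\operatorname{dist}_\Omega(x)\le\tau\delta$. Since $H-h_0$ is $3$-Lipschitz,
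$$H(x)\le h_0(x)+3\tau\delta\le\langle\alpha,x\rangle+v(\alpha)+(1+3\tau)\delta.$$
The affine function $\langle\alpha,\cdot\rangle+v(\alpha)$ minorizes $H$, and the claim follows. $\square$

**Theorem 4.** *Assume (L). Let $k$ be the number of indices $i\in\{0,\dots,n\}$ for which $f_i$ and $g_i$ are not both convex, and put $\kappa=\min\{k,d\}$. There is an $\varepsilon$-convexification with the following properties.*

*(i) It has at most $C\varepsilon^{-(d+\kappa)/2}$ members.*

*(ii) If (EB) holds, the mean number of members competitive for $\alpha$ is at most $C(1+\tau)^d\varepsilon^{-\kappa/2}$.*

*For every $d$ and $0\le\kappa\le d$, both exponents are best possible.*

**Proof.** Call $j\in J_0$ convex if $f_j$ and $g_j$ are both convex. Apply Proposition 1 with $\eta=\varepsilon/3$ and $A=\Omega$. For $q_1,\dots,q_p$ take the functions $g_j$ with $j$ not convex, and let $F$ be the sum of the remaining $g_j$.

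Each component oscillates by at most $2$ on $B$, and $g_i=g_{-i}$ on $\Omega$ for $i\in I_0$. Hence $T\le C\eta^{-k}$. Also $T\le C\eta^{-d}$, because a ball of radius $\eta$ meets a bounded number of the sets $A_t$. Thus $T\le C\eta^{-\kappa}$.

For a cell $E$ with center $x_E$ and label $t$, define a subproblem by $D=E\cap B$ and
$$\phi_j=\begin{cases}f_j-g_j(x_E)-\langle u_j,\cdot-x_E\rangle-\eta,&j\text{ convex},\\ f_j-t_j-2\eta,&\text{otherwise}.\end{cases}$$
Here $u_j\in\partial g_j(x_E)$, and $t_j$ is the coordinate of $t$ belonging to $g_j$. These functions are quasiconvex. Flatness and Proposition 1(i) give $h_j-\varepsilon\le\phi_j\le h_j$ on $D$. Proposition 1(ii) now proves (i).

If this subproblem is competitive for $\alpha$, then $E$ contains a $2\varepsilon$-solution of $(\mathrm{DQ}_\alpha)$. By Lemma 4, $\alpha\in\Gamma_E$ with $M=6(1+3\tau)$. Proposition 1(iii) proves (ii). Sharpness is shown in Example 2. $\square$

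**Example 2.** Let $\varepsilon$ be small and $\delta=17\varepsilon$. Let $a$ be the largest multiple of $\delta$ not exceeding $1/\sqrt d$. Impose the convex constraint $\operatorname{dist}_{[-a,a]^d}(x)\le0$ and the $\kappa$ equations
$$\tfrac12\big(x_i+\operatorname{dist}_{\delta\mathbb Z}(x_i)\big)-\tfrac12x_i=0\qquad(1\le i\le\kappa).$$
Both components of the $i$-th equation are nondecreasing in $x_i$, hence quasiconvex. Conditions (L) and (EB) hold with $\tau=2d+1$.

We use a segment argument as in [22]. If two feasible points lie in the same set $D$ of an $\varepsilon$-convexification, quasiconvexity gives $h_j\le\varepsilon$, $j\in J$, on the segment between them. Their first $\kappa$ coordinates must then agree, since otherwise a constraint takes the value $\delta/4$ on the segment.

For (i), write $y=(x_{\kappa+1},\dots,x_d)$, and let $\Sigma$ be the set of points of $\sqrt\delta\,\mathbb Z^{d-\kappa}$ of norm at most $1$. Take the DC objective
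$$h_0(x)=\tfrac14|y|^2-\tfrac14\max_{z\in\Sigma}\big(2\langle z,y\rangle-|z|^2\big)=\tfrac14\operatorname{dist}_\Sigma(y)^2.$$
There are at least $c\delta^{-\kappa}\delta^{-(d-\kappa)/2}$ feasible points with $h_0=0$. Between two of them with different $y$, the objective reaches $\delta/16>\varepsilon$. So no set $D$ contains two of these points, and every $\varepsilon$-convexification has at least $c\varepsilon^{-(d+\kappa)/2}$ members.

For (ii), take $h_0=|x|^2/4$ and $|\alpha|\le a/4$. Every feasible point within $2\sqrt\varepsilon$ of $2\alpha$ has objective value at most $v(\alpha)+\varepsilon$. The first $\kappa$ coordinates of these points take at least $c\varepsilon^{-\kappa/2}$ values. At least that many members are competitive.

## 5. Oracle Complexity of (DQ)

In this section we assume (L). A *call* names a component $q$ and a point $y\in\mathbb R^d$. The oracle returns $q(y)$ and some unit vector $u_y\in\partial^*q(y)$. An algorithm knows $\alpha$ and learns the components only through calls. It is *correct* if, for every instance and oracle, it returns an $\varepsilon$-solution with probability at least $2/3$.

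Our algorithms are deterministic and begin by calling every component at $0$. If $Y$ is the set of points at which $q$ has been called, define
$$\underline q(x)=\max_{y\in Y}\{q(y)-\langle u_y,y-x\rangle_+\}.$$
Let $\overline q$ be the supremum of all $1$-Lipschitz quasiconvex functions that do not exceed $q$ on $Y$. Both models are $1$-Lipschitz and quasiconvex. They satisfy $\underline q\le q\le\overline q$, with equality on $Y$. Their gap is at most $2$ on $B$, and further calls only tighten them.

The problem
$$\min\ \underline f_0(x)-\overline g_0(x)-\langle\alpha,x\rangle\quad\text{s.t.}\quad\underline f_j(x)\le\overline g_j(x)\ (j\in J),\quad x\in B\tag{12}$$
is a relaxation of $(\mathrm{DQ}_\alpha)$. If $x$ solves (12) and every gap $\overline q(x)-\underline q(x)$ is at most $\gamma$, then $x$ is a $2\gamma$-solution.

Both lower bounds use the following standard observation.

**Lemma 5.** *Fix $\alpha$ and pairwise disjoint sets $Z_1,\dots,Z_N$. Suppose that, for each $l$, some instance agrees with a fixed base instance outside $Z_l$, oracle answers included, and has all its $\varepsilon$-solutions in $Z_l$. Then every correct algorithm makes at least $2N/3-1$ calls in expectation on the base instance.*

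**Proof.** The runs on the base instance and on the $l$-th instance agree until a call is made in $Z_l$. So, with probability at least $2/3$, the base run calls or returns a point of $Z_l$. Sum over $l$. $\square$

**Theorem 5.** *Under (L), a deterministic algorithm finds an $\varepsilon$-solution of (DQ) with at most $C\varepsilon^{-(d+1)/2}$ calls. For small $\varepsilon$, every correct algorithm needs at least $c\varepsilon^{-(d+1)/2}$ calls in expectation on some instance, even when $\Omega=B$.*

**Proof.** *Step 1: a potential.* We adapt the volume argument for adaptive polyhedral approximation [23]. Let $p\le p'$ be $1$-Lipschitz and quasiconvex, with $\gamma=\max_B(p'-p)\le2$. Put $S_t=B\cap\{p\le t\}$, $S_t'=B\cap\{p'\le t\}$ and
$$\Psi(p,p')=\int_{\mathbb R}\big(\operatorname{vol}(S_t+B)-\operatorname{vol}(S_t'+B)\big)\,dt.$$
We claim that
$$c\gamma^{(d+3)/2}\le\Psi(p,p')\le C\gamma.\tag{13}$$

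The upper bound follows from $S_{t-\gamma}\subseteq S_t'$, since $\operatorname{vol}(S_t+B)$ is nondecreasing and bounded by $\operatorname{vol}(2B)$. For the lower bound, let the maximum $\gamma$ be attained at $x$, and let $p(x)\le t\le p(x)+\gamma/2$. Then $x\in S_t$, while the convex set $S_t'$ is empty or at distance at least $\gamma/2$ from $x$. So $(S_t+B)\setminus(S_t'+B)$ contains a cap of $x+B$ of height $\gamma/2$. Its volume is at least $c\gamma^{(d+1)/2}$, and (13) follows.

*Step 2: the upper bound.* For each component $q$, repeatedly call a point of $B$ where the gap $\overline q-\underline q$ takes its maximum $\gamma$. One of the models moves by at least $\gamma/2$ there. By (13) and the additivity of $\Psi$, the quantity $\Psi(\underline q,\overline q)\le C\gamma$ decreases by at least $c\gamma^{(d+3)/2}$.

Hence at most $C\delta^{-(d+1)/2}$ calls are made while $\delta<\gamma\le2\delta$. Summing over dyadic $\delta$, all gaps are at most $\varepsilon/2$ after $C\varepsilon^{-(d+1)/2}$ calls. Then solve (12).

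*Step 3: the lower bound.* The base instance has $f_0=g_0=|x|/2$ and $u_y=y/|y|$, with a fixed unit vector at $0$. Let $\delta=3\varepsilon$. For a unit vector $b$ and $s\in[\frac12,1]$, replace $g_0$ by
$$\tfrac12\max\{|x|,\ s+\delta-2(s-\langle b,x\rangle)_+\}.$$
This function is $1$-Lipschitz and quasiconvex. It equals $|x|/2$ outside
$$Z_{b,s}=\{x:|x|<s+\delta,\ \langle b,x\rangle>s-\delta\},$$
and the base answers remain valid there. The new optimal value is at most $h_0(sb)=-\delta/2$, so all $\varepsilon$-solutions lie in $Z_{b,s}$.

Points of $Z_{b,s}$ satisfy $\big||x|-s\big|<\delta$ and $\big|x/|x|-b\big|<\sqrt{8\delta}$. Let $s$ run through multiples of $2\delta$, and $b$ through a maximal $6\sqrt\delta$-separated set of unit vectors. This gives at least $c\delta^{-(d+1)/2}$ disjoint sets. Apply Lemma 5. $\square$

To do better on average, the algorithm must learn a component on a whole cell without knowing the cell in advance.

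**Lemma 6.** *Let $q$ be a component, $x\in B$ and $0<\eta\le1/4$. Let $t\in\eta\mathbb Z$ satisfy $t<q(x)\le t+\eta$, and let $K_x$ be defined by (10) with $p=1$, $q_1=q$ and $F=0$. Knowing only $x$ and $\eta$, one can make at most $C\log(1/\eta)$ calls to $q$ after which*
$$\overline q-\underline q\le8\eta\quad\text{on }x+\tfrac1{4d}K_x.$$

**Proof.** First call $q$ at $x$, which determines $t$.

*Step 1: the upper model.* The symmetric convex set
$$V=\{w:|w|\le2,\ q(x+w)\le t+2\eta,\ q(x-w)\le t+2\eta\}$$
contains $\eta B$. It also contains $K_x$, by Proposition 1(i). Membership in $V$ can be tested with two calls.

We use determinant doubling, as for barycentric spanners [24]. Keep a matrix $W$ whose columns $w_i$ have been tested and lie in $V$, starting with $\eta$ times the identity. Test $Wz$ for all $z\in\frac1d\mathbb Z^d$ with $\|z\|_\infty=2$. If some $Wz$ lies in $V$, substitute it for a column $w_i$ with $|z_i|=2$, and repeat. This doubles $|\det W|$, which never exceeds $2^d$. So there are at most $C\log(1/\eta)$ rounds.

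At termination, $V\subseteq W[-4,4]^d$. Otherwise $Wz'\in V$ for some $z'$ with $\|z'\|_\infty=4$. Rounding $z'/2$ gives a tested $z$ with $\|2z-z'\|_1\le1$. Then $Wz=\frac12Wz'+\frac12W(2z-z')\in V$, a contradiction.

Consequently $\frac1{4d}K_x\subseteq\operatorname{conv}\{\pm w_1,\dots,\pm w_d\}$. By quasiconvexity, $\overline q\le t+2\eta$ on $x+\frac1{4d}K_x$.

*Step 2: the lower model.* Put $S=\{q\le t\}$. Let $P$ be the intersection of the open half-spaces $\{\langle u_y,\cdot-y\rangle<0\}$ over all called points $y\notin S$. Then $S\subseteq P$, $x\notin P$, and $\underline q>t$ outside $P$. Let $R$ be the minimum of $3$ and the distances from $x$ to the called points of $S$.

As long as $P\cap(x+RB)$ has volume at least $\operatorname{vol}(\eta B)$, call its centroid $y$. Whether or not $y\in S$, the updated set lies in a half-space with $y$ on its boundary. By (G3), this stops after at most $C\log(1/\eta)$ calls. Then $P\cap(x+RB)$ contains no ball of radius $\eta$.

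Let $w\in K_x$, and suppose that $x+w+6\eta B\subseteq P$. If $R=3$, this is already a contradiction, because $|w|\le2$. Otherwise $S\ne\emptyset$ and $\operatorname{dist}_S(x)\le R$. Flatness gives
$$\operatorname{dist}_S(x-w)+\operatorname{dist}_S(x+w)\le2R+2\eta.$$
Choose $s\in S$ within $2R+2\eta$ of $x-w$, and let $z=(s+x+w)/2$. Then
$$|z-x|\le R+\eta,\qquad z+3\eta B\subseteq P.$$
Since $x\notin P$, we have $|z-x|>3\eta$. Moving $z$ a distance $2\eta$ towards $x$ gives the center of a ball of radius $\eta$ in $P\cap(x+RB)$, again a contradiction.

So $x+w$ is within $6\eta$ of a point outside $P$, and $\underline q(x+w)\ge t-6\eta$. $\square$

**Theorem 6.** *There is a deterministic algorithm that finds an $\varepsilon$-solution of $(\mathrm{DQ}_\alpha)$ for every instance satisfying (L) and every $\alpha\in B$. If (EB) holds, its number of calls is bounded by a function of $\alpha$ with mean at most*
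$$C(1+\tau)^d\,\varepsilon^{-1/2}\log(1/\varepsilon).$$
*The algorithm need not know $\tau$. Conversely, there is an instance with $\Omega=B$ on which, for small $\varepsilon$ and every $|\alpha|\le1/4$, every correct algorithm needs at least $c\varepsilon^{-1/2}$ calls in expectation.*

**Proof.** *Step 1: the algorithm.* As in Piyavskii's method [25], we refine at a minimizer of the current relaxation. Let $x$ solve (12), and let $q$ be a component with the largest gap $\gamma$ at $x$. If $\gamma\le\varepsilon/2$, return $x$. Otherwise let $\eta$ be the integer power of $2$ with $8\eta<\gamma\le16\eta$, apply Lemma 6 to $(q,x,\eta)$, and repeat.

In each such round, $\varepsilon/32<\eta<1/4$ and $x$ is a $32\eta$-solution of $(\mathrm{DQ}_\alpha)$.

*Step 2: counting the rounds.* Fix $q$ and $\eta$. Take the cells of Proposition 1 for $p=1$, $q_1=q$, $F=0$ and $A=B$. They do not depend on $\alpha$, and $T\le C/\eta$. Assign each round with this $q$ and $\eta$ to a cell $E$ that contains its point $x$ and has the same label as $x$.

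Suppose that $x$ and a later point $x'$ are assigned to the same cell, with center $x_E$. The gap at $x'$ still exceeds $8\eta$, so $\|x'-x\|_x>1/(4d)$ by Lemma 6. By (8), $\|x'-x\|_{x_E}>1/(12d)$. Hence each cell receives at most $C$ rounds. In particular, the algorithm terminates.

Under (EB), Lemma 4 shows that $E$ receives a round only if $\alpha\in\Gamma_E$, where $M=32(1+3\tau)$. So the number of calls is at most
$$C+C\sum_{q,\eta}\log(1/\eta)\,\#\{E:\alpha\in\Gamma_E\}.$$
By Proposition 1(iii), each count has mean at most $C(1+\tau)^d\eta^{-1/2}$. Summing over dyadic $\eta>\varepsilon/32$ gives the upper bound.

*Step 3: the lower bound.* Take $f_0=|x|^2/4+x_1/2$ and $g_0=x_1/2$. Let the oracle for $g_0$ always return the first coordinate vector as its normal. The objective is $\frac14|x-2\alpha|^2-|\alpha|^2$.

Let $\delta=5\varepsilon$. For $|s-2\alpha_1|\le2\sqrt\varepsilon$, replace $g_0$ by
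$$\tfrac12\big(x_1+(\delta-|x_1-s|)_+\big).$$
This function is $1$-Lipschitz and nondecreasing in $x_1$, and it differs from $x_1/2$ only on the slab $|x_1-s|<\delta$. The new optimal value is at most $-|\alpha|^2+\varepsilon-\delta/2$, while the objective is at least $-|\alpha|^2$ outside the slab. So all $\varepsilon$-solutions lie in the slab. There are at least $c\varepsilon^{-1/2}$ disjoint such slabs, and Lemma 5 applies. $\square$

**Remark 2.** The upper bounds in Theorems 5 and 6 treat the components one at a time. They remain valid when each $h_j$ is a known Lipschitz function of $x$ and of finitely many $1$-Lipschitz quasiconvex components, for example a sum of such components. In (12), one minimizes over $x$ and over values $z_q\in[\underline q(x),\overline q(x)]$ substituted for $q(x)$. A minimizer with gaps at most $\gamma$ is then a $C\gamma$-solution, and the proofs are unchanged. The constants now also depend on the number of components and on the outer Lipschitz constants.

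## 6. Conclusions

For continuous components and bounded problems in finite dimensions, the question of [4] has a positive answer: a global optimality criterion and an exact Mond–Weir type dual hold without a constraint qualification (Theorems 2 and 3). A multiplier rule holds under the assumptions of Theorem 1.

For Lipschitz components, we determined the worst-case order of the number of subproblems and of oracle calls (Theorems 4 and 5). Under an error bound and a random linear perturbation, the mean number of calls is of order $\varepsilon^{-1/2}$ up to a logarithm, in every fixed dimension (Theorem 6).

Two questions remain. (i) Can the logarithm in Theorem 6 be removed? (ii) Which parts of Theorems 1–3 survive in Banach spaces or without continuity of the components?
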